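# The asymptotic cost of discrete rebalancing for a DC pension plan under a joint VaR-ES constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what a defined contribution (DC) pension plan under a joint Value-at-Risk (VaR) and expected shortfall (ES) constraint loses by trading at only $n$ equally spaced dates. The market is of Black–Scholes type with a nonzero risk premium, contributions are deterministic, utility is smooth and strictly concave, and positions are closed if wealth reaches zero. Suppose that the VaR constraint binds and that capital exceeds the feasible minimum. Then the optimal loss of expected utility, with both constraints met exactly, is $(K+o(1))(\log n)^2/n$ for an explicit $K>0$. Under the ES constraint alone the loss is of smaller order. Asymptotically, $2(\log n)^2$ extra dates in the last period are necessary and sufficient to remove the leading term. The same law holds for the capital needed to reach a fixed level with a given probability, and for non-concave utilities that are regular outside a single concavification interval.

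**Keywords:** DC pension plan; VaR-ES constraint; discrete rebalancing; concavification; quantile hedging

**Mathematics Subject Classification:** 91G10, 91B16, 60G42

## 1. Introduction

The members of a DC plan bear its investment risk, and constraints on retirement wealth are a standard way to protect them. Basak and Shapiro [1] solved the utility maximization problem under a VaR constraint, and under a limit on the market value of the shortfall, here called an ES constraint. Chen et al. [2] combined VaR with portfolio insurance. Dong, Tang and Hua [3] combined a VaR constraint at a level $L_2$ with an ES constraint at a lower level $L_1$, and derived the optimal policy of a DC plan.

These solutions depend on continuous trading in a delicate way. The optimal wealth jumps as a function of the market state, and it has an atom exactly at $L_2$. In the base case of [3] this atom has probability $0.345$. An arbitrarily small hedging error can therefore produce a large breach of the VaR constraint. It is natural to ask whether a fund that trades at finitely many dates can deliver the promised protection, and at what cost.

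Discrete trading is well understood in other problems. Rogers [4] and Kreps and Schachermayer [5] studied it for unconstrained concave utility. Gobet and Temam [6] showed that the $L^2$ error of delta hedging a digital option on an equally spaced grid has order $n^{-1/4}$, and Geiss [7] recovered the order $n^{-1/2}$ with other grids. Such estimates do not control the probability of ending below $L_2$. Redeker and Wunderlich [8] compared discrete and continuous trading numerically under dynamic risk limits. Kulldorff [9], Browne [10] and Föllmer and Leukert [11] solved the continuous-time problem of reaching a target with maximal probability. We know of no earlier sharp rate for the optimal discrete rebalancing of Black–Scholes assets under a terminal VaR constraint.

We obtain both the rate and the constant. We work with deterministic contributions, a $C^2$ utility, close-out at zero wealth, capital above the feasible minimum and a binding VaR constraint. The optimal values $J_\infty$ and $J_n$ for continuous trading and for $n$ equal periods then satisfy
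$$J_\infty-J_n\sim \theta\,\varphi\big(\Phi^{-1}(\varepsilon_2)\big)\,D\,\frac{(\log n)^2}{n}.$$
Here $\theta$ is the Sharpe ratio over the whole horizon, $\varepsilon_2$ is the permitted breach probability, and $D$ is the jump in utility, including the VaR multiplier, at the discontinuity of the optimal wealth.

The mechanism is as follows. Near that discontinuity, which is reached with probability about $n^{-1/2}$, the fund must drive its wealth out of an interval without overshooting. With $m$ nearly Gaussian steps, the best attainable error is about $\exp(-\sqrt{m/8})$. The number $8$ comes from the sharp constant in Hardy's inequality. Making the total error as small as $1/n$ takes $m\approx2(\log n)^2$ steps. The fund must therefore decide that many periods before retirement whether it will reach $L_2$, and the loss is the value of the information that arrives later.

Section 2 formulates the problem. Section 3 states and proves the results. Section 4 evaluates a leading term for the parameters of [3], and Section 5 concludes. Three technical lemmas are proved in the appendix.

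## 2. The investment problem with discrete rebalancing

The market contains cash and $k\ge1$ risky assets with constant coefficients, an invertible volatility matrix and a market price of risk $\kappa\ne0$. In [3], the risky assets are a stock and an indexed bond. Contributions are deterministic, as in the numerical section of [3]. *Wealth* includes the present value of future contributions, so it is self-financing.

We measure time in units of the horizon $T$, and money in units of the riskless bond maturing at retirement. Under the pricing measure $\mathbb Q$,
$$dS^i_t=S^i_t\,\sigma_i\cdot dW_t,\qquad 0\le t\le1,$$
where the Brownian motion $W$ generates the filtration $(\mathcal F_t)$. Put $\theta=|\kappa|\sqrt T$, $v_0=\kappa/|\kappa|$ and $Z=v_0\cdot W$. The real-world measure is given by
$$d\mathbb P/d\mathbb Q=w(Z_1),\qquad w(z)=e^{\theta z-\theta^2/2}.$$
We write $E$ for expectation under $\mathbb Q$ and $E_{\mathbb P}$ for expectation under $\mathbb P$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

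The utility $U$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. For some $\alpha\in(0,1)$ it satisfies
$$U(0)=0,\quad U'>0>U'',\quad U'(0+)=\infty,\quad U(x)\le C(1+x^\alpha).\tag{2.1}$$
Let $I=(U')^{-1}$. Given initial wealth $x_0$, levels $0<L_1<L_2$, and tolerances $\varepsilon_1>0$ and $0<\varepsilon_2<1$, the problem of [3] is to choose the terminal wealth $X$ so as to
$$\text{maximize } E_{\mathbb P}U(X)\quad\text{subject to}\quad E(L_1-X)^+\le\varepsilon_1,\quad \mathbb P(X\ge L_2)\ge1-\varepsilon_2.\tag{2.2}$$
With continuous trading, $X$ ranges over all $X\ge0$ with $EX\le x_0$. The resulting value is $J_\infty$.

Let $\mathcal G_n$ be the grid of dates $i/n$, with the last period divided into $p_n\ge1$ equal parts. We assume that
$$p_n/(\log n)^2\to p\in[0,\infty).$$
The equally spaced grid is the case $p_n=1$, $p=0$.

**Definition 2.1.** A strategy is *$\mathcal G_n$-admissible* if its risky holdings are chosen at each date of $\mathcal G_n$, using the information available then, and are kept until the next date, except that all positions are closed for good if wealth reaches zero. The value of (2.2) over these strategies is $J_n$.

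The wealth $V$ of such a strategy is a nonnegative $\mathbb Q$-martingale, so $J_n\le J_\infty$. Some rule for insolvency is needed because lognormal returns are unbounded. Without one, nonnegative wealth would forbid all leverage and short sales. That leads to a different problem, with portfolio bounds; see Dai et al. [12].

## 3. The cost of discrete trading under VaR-ES constraints

We first recall the continuous-time solution. It is due to [1, 3], and we include a short proof in the form needed later. Put $z^*=\theta+\Phi^{-1}(\varepsilon_2)$, so that $\mathbb P(Z_1<z^*)=\varepsilon_2$. For $0<y'\le y$ define
$$g(z)=\max\Big\{I\Big(\frac y{w(z)}\Big),\ \min\Big\{L_1,I\Big(\frac{y'}{w(z)}\Big)\Big\}\Big\},\qquad 
f(z)=\begin{cases}g(z),&z<z^*,\\ \max\{g(z),L_2\},&z\ge z^*.\end{cases}$$

**Lemma 3.1.** *Assume that*
$$x_0>L_2\Phi(-z^*)+(L_1\Phi(z^*)-\varepsilon_1)^+.\tag{3.1}$$
*There is a unique pair $(y,y')$ such that $Ef(Z_1)=x_0$ and $E(L_1-f(Z_1))^+\le\varepsilon_1$, with equality if $\lambda_1:=y-y'>0$.*

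*Put $A=g(z^*)$ and $B=L_2$, and suppose that $A<B$. Then there is $\lambda_2>0$ with the following properties. Write*
$$\tilde U(x)=U(x)+\lambda_21_{\{x\ge L_2\}},\qquad \Lambda(x)=yx+\lambda_1(L_1-x)^+,$$
$$G(x,z)=w(z)\tilde U(x)-\Lambda(x),\qquad \Gamma(x,z)=\max_{x'\ge0}G(x',z)-G(x,z).\tag{3.2}$$
*Then $f(z)$ maximizes $G(\cdot,z)$, and the maximizers of $G(\cdot,z^*)$ are exactly $A$ and $B$. The payoff $f(Z_1)$ is optimal, and every feasible $X$ satisfies*
$$J_\infty-E_{\mathbb P}U(X)\ge E\,\Gamma(X,Z_1).\tag{3.3}$$

*Proof.* By (2.1), $f$ grows at most exponentially. Its shortfall $E[(L_1-I(y'/w(Z_1)))^+;Z_1<z^*]$ depends only on $y'$, and increases continuously and strictly from $0$ to $L_1\Phi(z^*)$. Let $y_1$ be the point at which it equals $\varepsilon_1$, or $y_1=\infty$ if there is none. The shortfall conditions say that $y'=\min\{y,y_1\}$. With this choice, $Ef(Z_1)$ decreases continuously and strictly in $y$, from $\infty$ to the right side of (3.1). This determines $y$.

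The strictly concave function $w(z)U-\Lambda$ is maximized at $g(z)$. Define $\lambda_2>0$ by $G(A,z^*)=G(B,z^*)$. Then $A$ and $B$ are the only maximizers at $z^*$. Since $w$ and $\tilde U$ increase, $B$ is better than every $x<B$ when $z>z^*$, and $A$ is better than every $x\ge B$ when $z<z^*$. Hence $f(z)$ is a maximizer. Taking expectations and using the constraints gives optimality and (3.3). □

We say that the VaR constraint *binds* if $A<B$. Otherwise $f=g$, which is the solution without that constraint. From now on $\ell=\log n$.

**Theorem 3.2.** *In the model of Section 2, assume (3.1) and that the VaR constraint binds. Then (2.2) is feasible on $\mathcal G_n$ for large $n$, and*
$$\lim_{n\to\infty}\frac n{\ell^2}(J_\infty-J_n)=\Big(1-\frac p2\Big)^+\theta\,\varphi(z^*-\theta)\,D,\qquad D=U(L_2)-U(A)+\lambda_2.$$
*If instead the VaR constraint is omitted and $x_0>(L_1-\varepsilon_1)^+$, then $J_\infty-J_n=O(\ell^{1.8}/n)$.*

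The next result involves no preferences. With continuous trading, the least capital that achieves $\mathbb P(X\ge L_2)\ge1-\varepsilon_2$ is $L_2\Phi(-z^*)$ [10, 11].

**Theorem 3.3.** *Let $x_n$ be the infimum of the initial wealths from which a $\mathcal G_n$-admissible strategy achieves $\mathbb P(X\ge L_2)\ge1-\varepsilon_2$. Then*
$$\lim_{n\to\infty}\frac n{\ell^2}\big(x_n-L_2\Phi(-z^*)\big)=\Big(1-\frac p2\Big)^+\theta\,\varphi(z^*)\,L_2.$$

The same law governs concavification without risk constraints. The following assumptions cover the usual S-shaped power utility, after adding a constant.

**Theorem 3.4.** *Let $u$ be nondecreasing and right-continuous on $[0,\infty)$, with $u(0)=0$ and $u(x)\le C(1+x^\alpha)$ for some $\alpha\in(0,1)$. Suppose that its concave envelope $U$ satisfies the following conditions.*

- *$U>u$ exactly on an interval $(A,B)$, where $0\le A<B<\infty$.*
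- *$U$ is $C^2$ with $U'>0>U''$ on $(0,A]$ and on $[B,\infty)$, with one-sided derivatives at $A$ and $B$.*
- *$U'(0+)=\infty$ if $A>0$.*

*Fix $x_0>0$, and let $J_\infty$ and $J_n$ be the suprema of $E_{\mathbb P}u(X)$. Let $z^*$ now denote the value of $Z_1$ at which the continuous-time optimal payoff jumps from $A$ to $B$. Then*
$$\lim_{n\to\infty}\frac n{\ell^2}(J_\infty-J_n)=\Big(1-\frac p2\Big)^+\theta\,\varphi(z^*-\theta)\,\big(u(B)-u(A)\big).$$

In the proofs, $n$ is large and $C$ denotes constants independent of $n$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. It is *small* if it is $O(n^{-1-\epsilon})$ for some $\epsilon>0$. A statement holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability.

Put $a=\ell^{0.55}$, so that $\Phi(-a)$ is negligible and $e^{Ca}=n^{o(1)}$. If $R\ge0$ has a polynomially bounded second moment, then
$$E_{\mathbb P}R\le e^{\theta a}ER+\text{negligible}.$$
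Hence negligible or small expectations of such variables remain so under $\mathbb P$.

A period $[t,t+\Delta]$ of the grid is *calm* if $|W_s-W_t|\le a\sqrt\Delta$ throughout it. All periods are calm w.o.p. An *account* is a self-financing value process that is rebalanced only on the grid and is not closed at zero. We write
$$\bar Y=\min\{Y^+,1\},\qquad d(Y)=\min\{Y,1-Y\}^+.$$

The first lemma tracks a digital option while keeping its value in $(0,1)$.

**Lemma 3.5.** *Let $n/2\le N\le n$ be an integer, $t=N/n$ and $b\in\mathbb R$. There is an account with initial value $\Phi(-b)$ that holds no risky assets after $t$, and none at all if $|b|\ge a$. Its risky positions are measurable in $b$, and their amounts at each rebalancing date are bounded by $C\sqrt n$. Uniformly in $N$ and $b$, the account and its final value $Y$ satisfy:*

*(i) the account stays in $(0,1)$ if all periods are calm, and $E|Y-\bar Y|$ is negligible;*

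*(ii) w.o.p., $|Z_t/\sqrt t-b|\ge n^{-0.45}$ implies $|Y-1_{\{Z_t/\sqrt t\ge b\}}|\le\Phi(-a)$;*

*(iii) $E\sqrt{d(Y)}\le C\ell^{2.7}n^{-1/2}$;*

*(iv) $E_{\mathbb P}\bar Y\ge\Phi(\theta\sqrt t-b)-C\ell^{1.8}n^{-1}e^{-b^2/9}-n^{-2}1_{\{|b|<a\}}$.*

The other two lemmas identify $2\ell^2$ as the number of periods needed to leave an interval with error $n^{-1/2}$. Their statements are conditional on the information at the starting date.

**Lemma 3.6.** *For $\eta\in(0,1)$ there is $\eta'>0$ with the following property. Suppose that at least $(2+\eta)\ell^2$ periods remain. From any value $Y\in(0,1)$ there is an account, with polynomially bounded positions, that is a $\mathbb P$-submartingale and whose final value $Y^*$ lies outside $(0,1)$ w.o.p. Moreover*
$$E|Y^*-\bar Y^*|\le n^{-1/2-\eta'}\sqrt{d(Y)}+n^{-2}.$$

**Lemma 3.7.** *Let $0\le A<B$, let $\mathcal K\subset(A,B)$ be compact, and let $\eta\in(0,1)$. There are a compact $\mathcal K'\subset(A,B)$ and numbers $B'>B$ and $\eta'>0$ with the following property. If wealth lies in $\mathcal K$ and at most $(2-\eta)\ell^2$ periods remain, then every $\mathcal G_n$-admissible continuation satisfies*
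$$\mathbb Q(X\in\mathcal K')+E(X-B')^+\ge n^{-1/2+\eta'}.$$

All three lower bounds follow from one proposition.

**Proposition 3.8.** *Let $\tilde U\ge0$ be nondecreasing and right-continuous, with $\tilde U(x)\le C(1+x^\alpha)$ for some $\alpha\in(0,1)$. Let $\Lambda$ be continuous, with $\Lambda(x)\ge yx$ for some $y>0$. Define $G$ and $\Gamma$ by (3.2). Suppose that $G(\cdot,z^*)$ has exactly two maximizers $A<B$, and that $D=\tilde U(B)-\tilde U(A)>0$. Then any $\mathcal G_n$-admissible terminal wealths $X_n$, from any initial wealths, satisfy*
$$\liminf_{n\to\infty}\frac n{\ell^2}E\,\Gamma(X_n,Z_1)\ge\Big(1-\frac p2\Big)^+\theta\,\varphi(z^*-\theta)\,D.$$

*Proof.* We may assume $p<2$, and we write $X=X_n$. Fix $0<\eta<1-p/2$, a large $M$ and a sufficiently small $\delta>0$. Put
$$\tau=\lfloor(2-2\eta-p)\ell^2\rfloor/n,\qquad t=1-\tau.$$
At most $(2-\eta)\ell^2$ periods follow $t$. Let $E_t$ and $\mathbb Q_t$ denote conditioning on $\mathcal F_t$, and set $\Gamma_t=E_t\Gamma(X,Z_1)$. We bound $\Gamma_t$ from below on the event $Z_t=z^*+s\sqrt\tau$ with $|s|\le M$.

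Define
$$\mathcal N_A=\{x\ge0:|x-A|+|\tilde U(x)-\tilde U(A)|<\delta\},$$
define $\mathcal N_B$ likewise, and let $\mathcal N=\mathcal N_A\cup\mathcal N_B$. The growth assumptions give $\Gamma(x,z)\ge yx/2-Ce^{C|z|}$. By upper semicontinuity of $\tilde U$ and continuity of $\Lambda$, the function $\Gamma(\cdot,z^*)$ is bounded away from zero outside $\mathcal N$. Also, $\Gamma(\cdot,z)\to\Gamma(\cdot,z^*)$ uniformly on bounded sets as $z\to z^*$. Hence, for some $r_0>0$,
$$(1+x)1_{\{x\notin\mathcal N\}}\le C_\delta\Gamma(x,z)+C_\delta e^{C|z|}1_{\{|z-z^*|>r_0\}}.$$
It follows that
$$E_t[(1+X);X\notin\mathcal N]\le C_\delta\Gamma_t+\text{negligible}.\tag{3.4}$$

Suppose that $\Gamma_t\le\ell\sqrt\tau$. Then the left side of (3.4) is $O(\ell^2n^{-1/2})$ for every fixed $\delta$. Take $\mathcal K=[A+\delta,B-\delta]$ in Lemma 3.7, and apply (3.4) with neighbourhoods so small that they miss $\mathcal K'\cup(B',\infty)$. The two bounds are incompatible, so $V_t\notin\mathcal K$.

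If $V_t>B-\delta$, then (3.4) gives
$$B-\delta<E_tX\le B+\delta-(B-A)\mathbb Q_t(X\in\mathcal N_A)+o(1).$$
Thus $\mathbb Q_t(X\notin\mathcal N_B)\le C\delta$. In the same way, $V_t<A+\delta$ implies $\mathbb Q_t(X\notin\mathcal N_A)\le C\delta$.

Comparing $G(x,z)$ with $G(A,z)$ in the first case and with $G(B,z)$ in the second gives
$$\Gamma(x,z)\ge(D-\delta)(w(z)-w(z^*))^-\ \text{ on }\mathcal N_B,\qquad \Gamma(x,z)\ge(D-\delta)(w(z)-w(z^*))^+\ \text{ on }\mathcal N_A.$$
Conditionally on $\mathcal F_t$, we have $(w(Z_1)-w(z^*))/\sqrt\tau=\theta w(z^*)(s+\nu)+o(1)$ in $L^2$, where $\nu$ is standard normal. The Cauchy–Schwarz inequality therefore yields
$$\Gamma_t\ge(D-\delta)\theta w(z^*)\sqrt\tau\,\big(E(\nu-|s|)^+-C_M\sqrt\delta-o(1)\big).$$
This bound holds trivially when $\Gamma_t>\ell\sqrt\tau$.

Now integrate over $|s|\le M$, where the density of $s$ is $(1+o(1))\sqrt\tau\varphi(z^*)$. We have
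$$\int_{\mathbb R}E(\nu-|s|)^+ds=\tfrac12,\qquad w(z^*)\varphi(z^*)=\varphi(z^*-\theta).$$
Let $n\to\infty$, then $\delta\to0$, $M\to\infty$ and $\eta\to0$. □

*Proof of Theorem 3.2.* The lower bound follows from (3.3) and Proposition 3.8. For the upper bound we cut $f$ into digital layers and hedge each in its own account.

**Step 1: Layers.** For $c>0$ put $b(c)=\inf\{z:f(z)\ge c\}$, so that $f(z)=\int_0^\infty1_{\{z\ge b(c)\}}dc$. We have $b=z^*$ on $(A,B]$. The optimality conditions read
$$U'(c)w(b(c))=\Lambda'(c)\ \text{ for a.e. }c\notin(A,B],\qquad Dw(z^*)=\Lambda(B)-\Lambda(A).\tag{3.5}$$
Since $f$ grows at most exponentially and $U(0)=0$,
$$\int_0^\infty(1+U'(c))e^{-b(c)^2/10}dc<\infty,\qquad\int_{\{b(c)<a+1\}}(1+U'(c))\,dc\le n^{o(1)}.\tag{3.6}$$

Fix $\eta\in(0,1)$ and set
$$\tau=\frac{\lceil(2+2\eta-p)^+\ell^2\rceil+1}n,\qquad t=1-\tau,\qquad z_n=z^*-\theta(1-\sqrt t)-\frac{\ell^{1.9}}n.$$
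At least $(2+\eta)\ell^2$ periods follow $t$.

Let $r=n^{-0.4}$, $A_n=f(z^*-r)$ and $B_n=f(z^*+r)$. The function $f$ is Lipschitz on each side of $z^*$ near that point, so $A-A_n$ and $B_n-B$ are $O(r)$. Call $(A_n,B_n]$ the *block*. With $c_0=\min\{A,L_1\}/2$, define new thresholds by
$$b_n(c)=\begin{cases}b(c)+s_1,&c<c_0,\\ z_n,&A_n<c\le B_n,\\ b(c)+s_2,&c>2B,\\ b(c),&\text{otherwise.}\end{cases}$$
Choose first $s_1$ and then $s_2$ so that
$$\int_0^{L_1}\Phi(b_n)\,dc=E(L_1-f(Z_1))^+-\frac1n,\qquad\int_0^\infty\Phi(-b_n)\,dc=x_0-\frac2n.\tag{3.7}$$
At $s_1=s_2=0$ the errors in these equations are $O(r^2)$. The derivative of the first integral in $s_1$, and that of the second in $s_2$, are nonzero and independent of $n$. So solutions exist with $s_1,s_2=O(r^2)$.

Consider the Lagrangian
$$\int_0^\infty\big[U'(c)\Phi(\theta-b_n)-\Lambda'(c)\Phi(-b_n)\big]dc+\lambda_2\Phi(\theta-z_n).$$
By (3.5), each layer outside $(A,B]$ is stationary at its original threshold. The layers in $(A,B]$, taken together with the last term, are stationary at $z^*$. Using (3.6), the Lagrangian therefore differs from its original value by
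$$O\big(r^3+s_1^2+s_2^2+(z_n-z^*)^2\big)=o(1/n).$$
Together with (3.7), this gives
$$\int_0^\infty U'(c)\Phi(\theta-b_n)\,dc=J_\infty-\lambda_2\delta_n+O(1/n),\tag{3.8}$$
where
$$\delta_n=\Phi(\theta-z_n)-\Phi(\theta-z^*)=\tfrac12\theta\varphi(z^*-\theta)\tau+o(\ell^2/n).$$

**Step 2: The strategy.** The fund holds three things.

- It keeps $2/n$ in cash.
- For each $c$ outside the block, it holds $dc$ units of the account of Lemma 3.5 with horizon $1$ and threshold $b_n(c)$. Call the final value of this account $Y^c$.
- It holds $B_n-A_n$ units of the account of Lemma 3.5 with horizon $t$ and threshold $z_n$. Call its value at $t$ simply $Y$. If $\Phi(-a)<Y<\Phi(a)$, this account continues as in Lemma 3.6. Otherwise it stays in cash. Call the result $Y^*$, and put $Y^c=Y^*$ on the block.

By (3.7) the total cost is $x_0$. By (3.6) the total positions are polynomially bounded, so all variables below have polynomially bounded moments. Put
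$$X^\circ=\frac2n+\int_0^\infty Y^c\,dc,\qquad \hat X=\int_0^\infty\bar Y^c\,dc.$$
Lemmas 3.5(i), 3.5(iii) and 3.6 show that $E\int|Y^c-\bar Y^c|dc$ is small. In particular $E(X^\circ)^-$ is small.

Now close the fund if its total wealth reaches zero. This makes the strategy admissible. Let $X$ be its terminal wealth. By optional stopping, $X^\circ$ has integral zero over the close-out event, which contains $\{X^\circ<0\}$. Hence $E|X-X^\circ|=2E(X^\circ)^-$, and so
$$E|X-X^\circ|\quad\text{and}\quad E|X-\hat X-2/n|\quad\text{are small.}\tag{3.9}$$

**Step 3: The constraints.** We have $(L_1-\hat X)^+\le\int_0^{L_1}(1-\bar Y^c)dc$ and $EY^c=\Phi(-b_n(c))$. By (3.7) and (3.9), $X$ satisfies the ES constraint.

By Lemma 3.5(iv), the submartingale property in Lemma 3.6, and the choice of $z_n$,
$$E_{\mathbb P}\bar Y^*\ge\Phi(\theta\sqrt t-z_n)-C\ell^{1.8}/n\ge\Phi(\theta-z^*)+1/n.\tag{3.10}$$
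Let $\mathcal S=\{Y^*\ge\Phi(a)\}$. Outside $\mathcal S$ we have $Y^*\le\Phi(-a)$ w.o.p. Therefore $\mathbb P(\mathcal S)\ge1-\varepsilon_2+1/(2n)$.

Let $\mathcal E=\{Y>\Phi(-a)\}$, which contains $\mathcal S$. By Lemma 3.5(ii), w.o.p. on $\mathcal E$ we have $Z_t\ge z^*-Cn^{-0.45}$, and hence $Z_1\ge z^*-r/2$. Every layer $c\le A_n$ has threshold at most $z^*-r$. Lemma 3.5(ii), Fubini's theorem and Markov's inequality then give
$$\int_0^{A_n}Y^c\,dc\ge A_n-1/n\qquad\text{w.o.p. on }\mathcal E.\tag{3.11}$$
The cash reserve covers this deficit, so $X^\circ\ge B_n\ge B$ w.o.p. on $\mathcal S$. By (3.9), the event $\{X^\circ\ge B,\ X=0\}$ has small probability. Thus $X$ satisfies the VaR constraint.

**Step 4: Expected utility.** Outside $\mathcal E$, every account stays in $(0,1)$ w.o.p., and then $X=\hat X+2/n$. On $\mathcal E$, (3.11) gives $\hat X\ge A/2>0$ w.o.p., and concavity then gives $U(\hat X)-U(X)\le C|X-\hat X|$. Hence
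$$E_{\mathbb P}U(X)\ge E_{\mathbb P}U(\hat X)-O(1/n).$$
Since $U'$ decreases and $0\le\bar Y^c\le1$, we have $U(\hat X)\ge\int U'(c)\bar Y^cdc$. Use (3.10) on the block, and Lemma 3.5(iv) with (3.6) elsewhere. By (3.8),
$$E_{\mathbb P}U(X)\ge J_\infty-\big(\lambda_2+U(B_n)-U(A_n)\big)\delta_n-O(\ell^{1.8}/n).\tag{3.12}$$
Letting $n\to\infty$ and then $\eta\to0$ proves the limit.

Without the VaR constraint, the proof of Lemma 3.1 with $z^*=\infty$ and $\lambda_2=0$ gives the optimum $f=g$. Repeat the construction with no block, shifting the layers below $L_1/2$ by $s_1$ and those above $2L_1$ by $s_2$. Then (3.12) holds without the term in $\delta_n$. □

*Proof of Theorem 3.3.* Apply Proposition 3.8 with
$$\tilde U=\frac{L_2}{w(z^*)}1_{[L_2,\infty)},\qquad\Lambda(x)=x,\qquad A=0,\qquad B=L_2.$$
Any $X$ that meets the probability constraint satisfies $E\Gamma(X,Z_1)\le EX-L_2\Phi(-z^*)$. This gives the lower bound.

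For the upper bound, hold only the cash reserve and $L_2$ units of the block account of Step 2. Step 3 shows that the probability constraint holds. The cost is
$$L_2\Phi(-z_n)+2/n=L_2\Phi(-z^*)+\tfrac12L_2\theta\varphi(z^*)\tau+o(\ell^2/n).\qquad\square$$

*Proof of Theorem 3.4.* Take $\tilde U=u$ and $\Lambda(x)=yx$. Let $f(z)$ be the largest maximizer of $G(\cdot,z)$, with $y$ chosen so that $Ef(Z_1)=x_0$. Then (3.3) holds with $u$ in place of $U$, and Proposition 3.8 gives the lower bound.

For the upper bound, apply Steps 1–4 to the envelope $U$ with $\lambda_1=\lambda_2=s_1=0$, omitting the ES condition. If $A=0$, then $U$ is Lipschitz, which replaces the bound $\hat X\ge A/2$ in Step 4. This gives (3.12).

It remains to compare $u(X)$ with $U(X)$. On $\mathcal S$ we have $X\ge B$, except with small probability. Outside $\mathcal S$ we have $Y<\Phi(a)$, so $Z_1\le z^*+r/2$ w.o.p. The argument for (3.11), together with (3.6), shows that the layers above $B_n$ then total at most $1/n$. So $X\le A+4/n$ w.o.p. outside $\mathcal S$.

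The function $U-u$ is bounded, and it is $O(1/n)$ outside $(A+4/n,B)$. Hence $E_{\mathbb P}[U(X)-u(X)]=O(1/n)$. □

## 4. Numerical illustration

The parameters of [3] are $T=10$, $\kappa=(0.01,0.23)$ and $\varepsilon_2=0.1$. They give $\theta\approx0.728$ and $z^*\approx-0.554$. By Theorem 3.3, on an equally spaced grid the relative increase in the capital needed for the VaR guarantee alone has leading term
$$\frac{\theta\varphi(z^*)}{\Phi(-z^*)}\,\frac{\ell^2}n\approx0.351\,\frac{\ell^2}n.$$

**Table 1.** Leading terms for a ten-year horizon.

| Rebalancing | $n$ | $2(\log n)^2$ | Extra capital |
|---|---|---|---|
| monthly | 120 | 46 | 6.7% |
| weekly | 520 | 78 | 2.6% |
| daily | 2520 | 123 | 0.85% |

These entries only evaluate the asymptotic formula. They are not bounds for finite $n$, and the convergence may be slow.

## 5. Conclusions

In the model of Section 2, a fund with more than the minimal capital can meet a binding joint VaR-ES constraint exactly while trading at finitely many dates. On an equally spaced grid, the optimal loss is asymptotic to an explicit multiple of $(\log n)^2/n$. This term comes entirely from the jump created by the VaR constraint. It falls linearly as dates are added in the last period, and it vanishes at $2(\log n)^2$ added dates.

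We do not claim that the exponent $1.8$ for the ES constraint alone is sharp. The results also do not cover a stochastic salary, whose discrete hedge introduces a further error.

## A. Appendix

Consider a period $[t,t+\Delta]$ with $\Delta\le1/n$. For a unit vector $v$, choose $\pi$ with $\sum_i\pi_i\sigma_i=v$. For $0\le u\le1$ put
$$\beta_u=\frac{W_{t+u\Delta}-W_t}{\sqrt\Delta},\qquad \xi_u=\frac1{\sqrt\Delta}\sum_i\pi_i\Big(\frac{S^i_{t+u\Delta}}{S^i_t}-1\Big),$$
and write $\xi=\xi_1$ and $\nu=v\cdot\beta_1$. The gain of any fixed position is a nonnegative multiple of such a process.

The lognormal formula gives, uniformly in $v$ and $\Delta$,
$$E\xi=0,\qquad E\xi\nu=1,\qquad E\xi^2=1+O(n^{-1}),\qquad E\xi^3=O(n^{-1/2}).\tag{A.1}$$
Every moment of $\sup_u|\xi_u|$ is bounded. In a calm period,
$$\sup_u|\xi_u-v\cdot\beta_u|\le Ca^2/\sqrt n.\tag{A.2}$$
For $v=v_0$ we also have $E_{\mathbb P}\xi=\theta\sqrt\Delta+O(\Delta^{3/2})>0$. The first two proofs use only $v=v_0$.

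*Proof of Lemma 3.5.* We use the continuous-time feedback rule of [9, 10] and stop it at suitable barriers. If $|b|\ge a$ the account is constant, and all claims follow from Gaussian tail bounds. Assume $|b|<a$.

Index the dates by the number $j$ of periods left until $t$, and set
$$j_0=\lceil\ell^{1.8}\rceil,\qquad j_1=\lceil\ell^{5.4}\rceil,\qquad a_j=\min\{a,\sqrt j/(8a)\},\qquad \zeta_j=\sqrt n\,Z_{t-j/n}-b\sqrt N.$$
Thus $\zeta_{j-1}=\zeta_j+\nu$. Start from $Y_N=\Phi(-b)$, and write $q_j=\Phi^{-1}(Y_j)$, taken to be infinite if $Y_j\notin(0,1)$. If $j>j_0$ and $|q_j|<a_j$, call the period *active* and invest so that
$$Y_{j-1}=Y_j+\varphi(q_j)\,\xi/\sqrt j.$$
Otherwise hold cash. Once trading stops it never resumes.

We have $\varphi(q)\le(1+|q|)\Phi(-|q|)$. So during a calm active period the account moves by at most $d(Y_j)/4$. This proves (i). By concavity of $\varphi\circ\Phi^{-1}$, it also shows that $\varphi(q)$ changes by a bounded factor along such a move, and hence that $q$ changes by a bounded amount. This controls the Taylor remainders below.

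**Tracking.** The first three derivatives of $\Phi^{-1}$ at $\Phi(q)$ are $1/\varphi$, $q/\varphi^2$ and $(1+2q^2)/\varphi^3$. In a calm active period, therefore,
$$\sqrt{j-1}\,q_{j-1}-\sqrt j\,q_j-\nu=(\xi-\nu)+\frac{q_j(\xi^2-1)}{2\sqrt j}+O\Big(\frac{(1+q_j^2)(1+|\xi|^3)}j\Big).$$
Multiply this increment by the indicator that the period is calm and active. By (A.1) and (A.2), the result is $O(a^3/\sqrt j)$ and has conditional mean $O(a^2/j)$. By the Azuma–Hoeffding inequality, w.o.p. all its partial sums are
$$O(a^2\ell+a^4\sqrt\ell)=O(\sqrt{j_1}).$$
Let $J$ be the index at which trading stops. Since $\sqrt Nq_N=\zeta_N$, we obtain w.o.p.
$$|q_j-\zeta_j/\sqrt j|\le C\qquad\text{for all }j\ge\max\{J,j_1\}.\tag{A.3}$$

If $J<j_1$, then w.o.p. $|\zeta_{j_1}|\le(a+C)\sqrt{j_1}$ and $|\zeta_0|\le3a\sqrt{j_1}$. In that case $|Z_t/\sqrt t-b|<n^{-0.45}$.

If $J\ge j_1$, then $|q_J|\ge a$. By (A.3), $\zeta_J$ has the sign of $q_J$ and $|\zeta_J|\ge(a-C)\sqrt J$. From such a point, $\zeta_0$ has the opposite sign with probability at most $\Phi(C-a)$. This proves (ii).

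**Mass in the interior.** A Gaussian integral gives
$$Ee^{-\zeta_j^2/(8j)}\le2\sqrt{j/N}\,e^{-b^2/8}.\tag{A.4}$$
Let $j\ge j_1$. If trading has stopped, $d(Y_j)$ is negligible. Otherwise (A.3) gives $\sqrt{d(Y_j)}\le e^{-q_j^2/4}\le Ce^{-\zeta_j^2/(8j)}$.

For $j<j_1$, apply Jensen's inequality to $\sqrt d$, which is concave on $[0,1]$. The account is a martingale, and clipping it to $[0,1]$ causes a negligible error. Altogether,
$$E\sqrt{d(Y_j)}\le C\sqrt{\max\{j,j_1\}/n}\;e^{-b^2/8}+\text{negligible}.\tag{A.5}$$
This proves (iii).

**Expected payoff.** Put $\Psi=\varphi\circ\Phi^{-1}$ on $(0,1)$ and $\Psi=0$ elsewhere. This is the function that governs the maximal variation of a bounded martingale in Mertens and Zamir [13]. Define
$$H_j=Y_j\zeta_j+\sqrt j\,\Psi(Y_j),\qquad\text{so that}\quad H_N=E\zeta_0^+.$$
We have $\Psi'=-\Phi^{-1}$. In an active period, Taylor's formula with a fourth-order remainder and (A.1) give, conditionally and up to a negligible error,
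$$E\Psi(Y_{j-1})=\varphi(q_j)\Big(1-\frac1{2j}+O\Big(\frac{1+q_j^2}{j^2}\Big)\Big).$$
The conditional mean increment of $Y_j\zeta_j$ is $\varphi(q_j)/\sqrt j$. The terms of order $j^{-1/2}$ cancel, so the conditional mean of $H_j-H_{j-1}$ is at most
$$Cj^{-3/2}\sqrt{d(Y_j)}+\text{negligible}.$$
The same bound holds in an inactive period with $j>j_0$. There the mean decrease is at most $\varphi(q_j)/\sqrt j$, and
$$\varphi(q_j)\le Ce^{-a_j^2/5}\sqrt{d(Y_j)}\le C\sqrt{d(Y_j)}/j.$$
Put $R=E[\zeta_0^+-Y\zeta_0]$, where $Y=Y_{j_0}$ is the final value. Summing over $j>j_0$ and using (A.5),
$$R\le C\big(\ell+\sqrt{j_1/j_0}\big)n^{-1/2}e^{-b^2/8}+\sqrt{j_0}\,E\Psi(Y)+\text{negligible}.$$

For every $s\ge0$ we have $\Psi(Y)\le s\,d(Y)+\varphi(s)$. Take $s=|\zeta_{j_0}|/(2\sqrt{j_0})$, and note that
$$E[d(Y)|\zeta_{j_0}|]\le E[\zeta_{j_0}^+-\bar Y\zeta_{j_0}]\le R+\text{negligible}.$$
By (A.4), the term $\sqrt{j_0}E\Psi(Y)$ is at most $R/2+Cj_0n^{-1/2}e^{-b^2/8}$, up to a negligible error. We can therefore absorb $R/2$. Dividing by $\sqrt N$ and writing $\tilde Z=Z_t/\sqrt t$, we get
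$$E\big[|\tilde Z-b|\,|1_{\{\tilde Z\ge b\}}-\bar Y|\big]\le C\ell^{1.8}n^{-1}e^{-b^2/8}+\text{negligible}.$$

The density of $\mathbb P$ on $\mathcal F_t$ is $w_t(\tilde Z)$, where $w_t(z)=e^{\theta\sqrt tz-\theta^2t/2}$. Since $EY=\Phi(-b)$,
$$\Phi(\theta\sqrt t-b)-E_{\mathbb P}\bar Y=E\big[(w_t(\tilde Z)-w_t(b))(1_{\{\tilde Z\ge b\}}-\bar Y)\big]+\text{negligible}.$$
By (ii), the event $|\tilde Z-b|>1$ contributes negligibly. On its complement, $|w_t(\tilde Z)-w_t(b)|\le Ce^{\theta|b|}|\tilde Z-b|$. This proves (iv). □

*Proof of Lemma 3.6.* Consider a step $Y'=Y+s\,d(Y)\xi$ with $1/\ell\le s\le1$. The inequality $\sqrt{(1+x)^+}\le1+x/2-x^2/8+C|x|^3$ and (A.2) give
$$E\sqrt{d(Y')}\le\sqrt{d(Y)}\Big(1-\frac{s^2}8E\xi^2+Cs^3\Big),\qquad E|Y'-\bar Y'|\le C\,d(Y)e^{-1/(2s^2)}+\text{negligible}.$$

Choose $\rho<1$ with $\rho\sqrt{(2+\eta)/8}>1/2$. Put $m=\lceil(2+\eta)\ell^2\rceil$ and $m_0=\lceil\ell^{3/2}\rceil$. Label $m$ successive periods by $i=m-m_0,\dots,1-m_0$. In period $i$ take the above step with $s=s_i$, where
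$$R_i=\rho\sqrt{(i^++i_0)/8},\qquad s_i^2=\rho/(2R_i),$$
and $i_0$ is a large constant. Trading stops once the account is outside $(0,1)$ at a grid date. Since $E_{\mathbb P}\xi>0$, the account is a $\mathbb P$-submartingale.

As $i_0\to\infty$, uniformly in $i$, we have $R_i-R_{i-1}\le(\rho^2+o(1))/(16R_i)$. On the other hand, $s_i^2/8=\rho/(16R_i)$. Since $\rho^2<\rho<1$, for large $i_0$ and $n$ we obtain
$$e^{-R_{i-1}}\Big(1-\frac{s_i^2}8E\xi^2+Cs_i^3\Big)+Ce^{-R_i/\rho}\le e^{-R_i}.$$
Thus $|Y-\bar Y|+e^{-R_i}\sqrt{d(Y)}$ is a supermartingale up to negligible errors. The stated bound follows, because $R_{m-m_0}\ge(1/2+\eta')\ell$ for some $\eta'>0$.

In the last $m_0$ periods, $s_i$ is a fixed constant. Each of these periods ends outside $(0,1)$ with conditional probability bounded away from zero. So the probability of remaining inside is negligible. □

*Proof of Lemma 3.7.* Choose $\rho>1$ with $\rho^2\sqrt{(2-\eta)/8}<1/2$. We use the classical oscillating solutions behind the sharpness of Hardy's inequality:
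$$h_0(x)=\sqrt x\,\sin\big(\omega\log(x/x_-)\big),\qquad \tfrac12x^2h_0''=-\mu h_0,\qquad \mu=\tfrac18+\tfrac12\omega^2.$$
The function $h_0$ is positive between its simple zeros $x_-$ and $x_+=x_-e^{\pi/\omega}$. Take $x_+<B-A$ close to $B-A$. Then take $\omega>0$ so small that $\mu<\rho/8$ and $B-\mathcal K\subset(x_-,x_+)$.

Choose $\epsilon>0$ and $B'-B>0$ sufficiently small. Then the set $\{V:h_0(B'-V)+\epsilon>0\}$ has a component $\mathcal O\supset\mathcal K$ whose closure $\mathcal K'$ lies in $(A,B)$. Put $h(V)=h_0(B'-V)+\epsilon$ on $\mathcal O$, and $h=0$ elsewhere. The expression defining $h$ is negative just outside $\mathcal K'$. Multiplying it by a cutoff gives a smooth, compactly supported minorant of $h$ that agrees with $h$ on $\mathcal O$.

Let $V\in\mathcal O$, and write the gain of the chosen position as $(B'-V)s\,\xi_u$ with $s\ge0$. Let $V'$ be the wealth at the next date. Both $V$ and $B'-V$ are bounded above and bounded away from zero.

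**Small positions.** Close-out has probability at most $Cs^3$. Taylor's formula for the minorant gives, for $s$ below a fixed constant,
$$Eh(V')\ge h(V)+s^2E\xi^2\,\mu(\epsilon-h(V))-Cs^3\ge(1-\rho s^2/8)\,h(V).\tag{A.6}$$

**Large positions.** We claim that there is a constant $R_*$ such that
$$E(V'-B')^+\ge e^{-R}\max h\qquad\text{whenever }R_*\le R\le\ell\text{ and }s^2\ge\rho/(2R).\tag{A.7}$$

First suppose that $s$ exceeds a large constant $\bar s$. Then
$$\mathbb Q(0<V'\le2B')\le\mathbb Q(|\xi|\le C/s)\le V/(4B').$$
Since $V'\ge0$ and $EV'=V$, this gives $E[V';V'>2B']\ge V/2$. Hence $E(V'-B')^+\ge V/4$.

Now suppose that $s\le\bar s$, and fix a sufficiently small $c\in(0,1/2)$. Consider the event that the period is calm, $\min_uv\cdot\beta_u\ge-c$, and $\nu\ge1/s+2$. On this event, (A.2) shows that there is no close-out and that $V'-B'\ge(B'-V)s$. By the reflection principle, its probability is at least
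$$\Phi(-1/s-2)-\Phi(-1/s-2-2c)-\text{negligible}.$$
Since $1/s\le\sqrt{2R/\rho}$ and $R\le\ell$, we get $E(V'-B')^+\ge\exp(-R/\rho-C\sqrt R)$. This proves (A.7), because $\rho>1$.

**Conclusion.** When $i$ periods remain, put $R_i=\rho^2\sqrt{(i+i_0)/8}$, with $i_0$ a large constant. We check that
$$(V-B')^++e^{-R_i}h(V)$$
is a submartingale under every admissible strategy. The first term is a submartingale by Jensen's inequality, which settles the case $V\notin\mathcal O$. If $V\in\mathcal O$ and $s^2\ge\rho/(2R_i)$, use (A.7). In the remaining case use (A.6): since $R_i-R_{i-1}\ge\rho^4/(16R_i)$, for large $i_0$ we have
$$e^{-R_{i-1}}\Big(1-\frac{\rho^2}{16R_i}\Big)\ge e^{-R_i}.$$
Starting in $\mathcal K$ with $m\le(2-\eta)\ell^2$ periods left, we conclude that
$$E(X-B')^++(\max h)\,\mathbb Q(X\in\mathcal K')\ge e^{-R_m}\min_{\mathcal K}h.$$
By the choice of $\rho$, we have $R_m\le(1/2-2\eta')\ell$ for some $\eta'>0$. This proves the lemma. □
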